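\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{setspace}
\usepackage{float}
\usepackage[margin=2.8cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{The Devil's Menu by Counting:\\ A Short Proof of Uniqueness in Pure Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ``Devil's Menu'' of Gersbach, Mamageishvili and Tejada is a price scheme with which a vote buyer can tell real ballots from decoys by letting districts compete. Their main theorem says that, at suitable prices, separation is the only equilibrium in pure, weakly undominated strategies. We prove it by counting: if any decoy holder posed as a real voter in equilibrium, every district would have an above-average chance of being selected. The proof never computes the odds of the tie-breaking lottery. As long as real voters apply for the high price, it works for every tie-breaking rule. The same argument proves an amended version of the authors' six-price theorem, which fails as literally stated in their 2017 paper.
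\end{abstract}

\onehalfspacing

\section{Introduction}

In random sample voting, a randomly drawn group of citizens decides on behalf of everybody. Since a small group is cheap to bribe, \citet{chaum} proposed to circulate \textit{decoy ballots}, which look real to an outsider but are never counted. \citet{parkes} showed that decoys can substantially weaken a vote buyer.

\citet{gmt17}, henceforth GMT, devised a counterattack called the \textit{Devil's Menu}. The buyer, or \textit{adversary}, asks each citizen to apply for a high or a low price. She then pays the high price only in those districts where applications for it are fewest relative to the number of real ballots. The main result of GMT, their Theorem~1, gives prices at which all decoy holders settle for the low price in the unique equilibrium. The mechanism was later developed for markets with adverse selection in \citet{gmt19,gmt22}.\footnote{All comparisons and corrections below refer to the 2017 text, which contains the simplest earlier proof known to us. We have seen only the abstracts of the two later papers and make no claim about their proofs.} In related work, \citet{vaccari} checks reports against certified counts, which makes truthful reporting an equilibrium but not necessarily the only one.

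In this paper we give a simpler proof of the theorem. GMT divide the districts into three classes around a cutoff and show that one class is empty in equilibrium. They use this to calculate and bound the odds of the tie-breaking lottery, and they follow how a deviation changes the classes. We replace these steps by one identity: the districts' selection probabilities add up to the number of districts selected.

Two observations on incentives are taken from GMT and proved again here. A truthful decoy holder is guaranteed a small payment, and withdrawing a false application resolves a tie in favor of one's own district. Our way of combining them is modeled on the textbook analysis of Bertrand competition, in which the firms' market shares cannot all be above average.

We obtain three results, all for pure-strategy equilibria in which real voters apply for the high price. First, we prove the main theorem of GMT over its whole range of parameters and for an arbitrary tie-breaking rule. Second, if ties are broken in an order announced beforehand, the equilibrium is unique even when the price of decoys is negligible. Third, we give a counterexample to the literal statement of the six-price theorem of GMT and prove that theorem after amending one definition. We also show that the main theorem would be false if mixed or weakly dominated strategies were admitted.

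Section~\ref{sec:model} recalls the model. Section~\ref{sec:menu} describes the mechanism, proves the main theorem, and examines its assumptions. Section~\ref{sec:cheap} treats the two cheaper menus, and Section~\ref{sec:conclusion} sums up.

\section{The Model}\label{sec:model}

We use the model and notation of GMT. Finitely many risk-neutral citizens live in districts $k=1,\ldots,\bar k$. District $k$ has $n_k^R\geq 1$ \textit{real voters}, whose ballots are worth $V>0$ to them, and $n_k^D\geq 0$ \textit{decoy voters}, whose ballots are worth nothing to them. These numbers are commonly known. The adversary (``she'') cannot observe the type of any particular citizen (``he''). She wants to acquire the real ballots of $q$ districts, where $1\leq q<\bar k$.

\section{The Devil's Menu}\label{sec:menu}

Fix $\varepsilon>0$ and $\delta$ with $2\varepsilon\leq\delta\leq V-\varepsilon$. The adversary commits to the following procedure.

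\begin{enumerate}
\item All citizens simultaneously apply for slot $s_1$ or slot $s_2$.\footnote{GMT also mention abstention, but discard it as weakly dominated when they define the game. Abstaining leaves a citizen with his valuation, so it is never a profitable deviation.} The \textit{ratio} $\rho_k$ of district $k$ is its number of applicants for $s_1$ divided by $n_k^R$.

\item The districts are ranked by increasing ratio, and the first $q$ are \textit{selected}. Ties are broken by a commonly known rule, which may be random. GMT use the \textit{fair} rule, under which tied districts are ordered uniformly at random.

\item Each citizen is offered the price in Table~\ref{tab:prices}. He sells if it exceeds his valuation.
\end{enumerate}

\begin{table}[H]
\centering
\def\arraystretch{1.3}
\begin{tabular}{c|c|c|}
 & slot $s_1$ & slot $s_2$\\ \hline
selected district & $V+\varepsilon$ & $\delta$\\ \hline
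any other district & $\varepsilon$ & $2\varepsilon$\\ \hline
\end{tabular}
\caption{The four prices.}
\label{tab:prices}
\end{table}

This defines a game $\mathcal G$ among the citizens. Given their applications, let $\pi_k$ be the probability that district $k$ is selected. Exactly $q$ districts are always selected, so
\begin{equation}\label{eq:sum}
\pi_1+\ldots+\pi_{\bar k}=q.
\end{equation}

Let $\sigma^*$ be the profile in which real voters choose $s_1$ and decoy voters choose $s_2$. A real voter in district $k$ obtains $V+\pi_k\varepsilon$ in slot $s_1$ and $V$ in slot $s_2$, so $s_1$ is always a best reply for him. Under the fair rule it is strictly better at $\sigma^*$, and hence it weakly dominates $s_2$. Like GMT, we therefore consider profiles in which all real voters choose $s_1$. A decoy voter who also chooses $s_1$ is called an \textit{impostor}.

\subsection{The weak form}

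With the fair rule, the following result is Theorem~1 of GMT, with its conventions on strategies written out.

\begin{theorem}[Weak form]\label{thm:main}
Let $\delta\geq\frac{q}{\bar k}V+2\varepsilon$. Under any tie-breaking rule, $\sigma^*$ is a Nash equilibrium of $\mathcal G$, and it is the only one in pure strategies in which all real voters choose $s_1$.
\end{theorem}

\begin{proof}
Take such an equilibrium and any impostor, say in district $k$. He expects $\varepsilon+\pi_kV$. Since $s_2$ guarantees him $2\varepsilon$, we have $\pi_k>0$, so fewer than $q$ districts have a ratio strictly below $\rho_k$. If he lowered $\rho_k$ by moving to $s_2$, only those districts could be ranked ahead of his, and he would receive $\delta$ for sure. Thus $\varepsilon+\pi_kV\geq\delta$, which gives
\begin{equation}\label{eq:above}
\pi_k>q/\bar k .
\end{equation}
A district without impostors has a lower ratio than district $k$, so it is selected whenever $k$ is. Hence, if there is any impostor, \eqref{eq:above} holds for all districts, contradicting \eqref{eq:sum}. This leaves only $\sigma^*$.

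Conversely, a decoy voter who deviates from $\sigma^*$ puts his district last and receives $\varepsilon$ instead of at least $2\varepsilon$. Real voters never gain by leaving $s_1$. So $\sigma^*$ is an equilibrium.
\end{proof}

The argument explains the size of $\delta$. An impostor stays in slot $s_1$ only if his district's chance of selection is at least $(\delta-\varepsilon)/V$. The adversary sets this number just above the average chance, $q/\bar k$.

\subsection{Which assumptions matter}

First, fairness of the lottery plays no role. It enters the proof of GMT through the formula for the odds of a tied district, and we have not used such a formula.

Second, the bound on $\delta$ is nearly tight under the fair rule. Suppose that all districts have the same composition and contain decoy voters. If everybody chooses $s_1$, a decoy voter expects $\frac{q}{\bar k}V+\varepsilon$, while deviating pays him $\delta$. So this profile is a second equilibrium whenever $\delta<\frac{q}{\bar k}V+\varepsilon$.

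Third, the convention about real voters cannot be dropped. If everybody chooses $s_2$, a citizen who moves to $s_1$ puts his district last and gains nothing. This profile is therefore an equilibrium too.

Finally, GMT work with pure strategies without saying so, and the theorem must be read that way. Take the fair rule, $\bar k=2$, $q=1$, $\delta=V/2+2\varepsilon$, and any $0<\varepsilon\leq V/64$. Let each district have one real voter, who chooses $s_1$, and three decoy voters, who choose $s_1$ independently with probability $x$.

Fix a decoy voter. Let $Z$ be the number of impostors in the other district minus the number among the two other decoy voters of his own. For $x=1/2$, the variable $Z+2$ is binomial with parameters $5$ and $1/2$. His district is then selected with probability
\begin{align*}
\Pr(Z>1)+\tfrac12\Pr(Z=1)&=\tfrac{11}{32} \quad\text{if he chooses } s_1,\\
\Pr(Z>0)+\tfrac12\Pr(Z=0)&=\tfrac{21}{32} \quad\text{if he chooses } s_2.
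\end{align*}
The advantage of $s_1$ over $s_2$ is thus
\[
\Bigl(\varepsilon+\frac{11}{32}V\Bigr)-\Bigl(2\varepsilon+\frac{21}{32}\cdot\frac V2\Bigr)=\frac{V}{64}-\varepsilon\geq 0 .
\]
This advantage is continuous in $x$ and negative at $x=0$. It therefore vanishes at some $x\in(0,1/2]$, which yields a mixed equilibrium different from $\sigma^*$. No weakly dominated strategy is used, because each slot is a decoy voter's strict best reply to some profile.

\section{Buying Decoy Ballots at a Negligible Price}\label{sec:cheap}

GMT speak of a \textit{strong form} of the menu when the equilibrium payment for decoys vanishes with $\varepsilon$. The counting argument covers two such menus.

\subsection{A strong form: three prices}

For $\delta=2\varepsilon$ and the fair rule, GMT show that $\sigma^*$ is an equilibrium and note that there may be others. The other pure equilibria with real voters in $s_1$ disappear once the lottery is removed.\footnote{The idea that treating agents unequally can make a unique equilibrium cheaper to induce is familiar from \citet{segal} and \citet{winter}.}

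\begin{proposition}\label{prop:order}
Let $\delta=2\varepsilon$, and let ties be broken by a fixed order of the districts, announced before the citizens apply. Then $\sigma^*$ is a Nash equilibrium, and it is the only one in pure strategies in which all real voters choose $s_1$.
\end{proposition}

\begin{proof}
In such an equilibrium, any district $k$ with an impostor has $\pi_k>0$, since otherwise he would receive only $\varepsilon$. As nothing is random, the district is selected. If there is an impostor, the districts without one have lower ratios and are selected as well. Then all $\bar k>q$ districts are selected, which is impossible. That $\sigma^*$ is an equilibrium follows as in Theorem~\ref{thm:main}.
\end{proof}

At $\sigma^*$ all districts tie. The adversary thus obtains the real ballots of the $q$ districts she has put first, and she pays $2\varepsilon$ for each decoy.

\subsection{A strong form: six prices}

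GMT keep the fair rule and enlarge the menu instead. They raise the price in slot $s_2$ from $\delta$ to $V-\varepsilon$ in every district whose ratio is \textit{strictly below the $q$-th smallest ratio}. Their Theorem~2 states that $\sigma^*$ is then the only equilibrium if $\delta\geq3\varepsilon$ and $\varepsilon$ is small.

With this definition the statement fails, for every $q$ and $\bar k$. Let $\delta=3\varepsilon$ and give each district one real voter. Give $q-1$ districts one decoy voter each, and give the others two each. Suppose that everybody chooses $s_1$, so that the ratios are $2$ and $3$. Citizens of the small districts receive $V+\varepsilon$, the highest price on the menu. A decoy voter in a large district expects $\varepsilon+V/(\bar k-q+1)$. If he deviates, his district's ratio falls to $2$, which then \textit{equals} the $q$-th smallest ratio, so he receives only $3\varepsilon$. For all small $\varepsilon$, the profile is therefore a strict equilibrium.

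The proof in GMT assumes that such a deviator is paid $V-\varepsilon$. To make this true, let $\mathcal G'$ be the game with the fair rule in which slot $s_2$ pays $V-\varepsilon$ in every district that, given the applications, is \textit{selected with probability one}. All other prices remain as in Table~\ref{tab:prices}.

\begin{theorem}[Strong form, amended]\label{thm:six}
Let $2\varepsilon\leq\delta\leq V-\varepsilon$ and $2\varepsilon<(1-q/\bar k)V$. Then $\sigma^*$ is a Nash equilibrium of $\mathcal G'$, and it is the only one in pure strategies in which all real voters choose $s_1$.
\end{theorem}

\begin{proof}
All prices in slot $s_2$ still lie between $2\varepsilon$ and $V-\varepsilon$. The proof of Theorem~\ref{thm:main} therefore applies with one change: the impostor who moves to $s_2$ now receives $V-\varepsilon$ for sure. Hence $\varepsilon+\pi_kV\geq V-\varepsilon$, so $\pi_k\geq1-2\varepsilon/V>q/\bar k$. This is \eqref{eq:above}, and the rest of the proof is the same.
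\end{proof}

At $\sigma^*$ every district has $\pi_k=q/\bar k<1$, so the price $V-\varepsilon$ is never paid. Each decoy costs at most $\delta$, and the economic conclusion of GMT stands.

\section{Conclusion}\label{sec:conclusion}

At the prices of the weak form, an impostor needs his district to have an above-average chance of selection. Districts without impostors have at least that chance, and not all districts can be above average. This proves uniqueness among pure equilibria in which real voters apply for the high price, however ties are broken. The argument relies on an impostor knowing that his withdrawal would settle a tie. When others randomize he no longer knows this, and we have seen that further equilibria can appear. We leave open which prices exclude them.

\end{document}
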